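\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\title{Squeezing the Middle: When does Supplier Market Power make an Intermediary Harmful?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A creator who produces content once and serves $C\ge 2$ consumers saves each of them the cost of producing alone. Ali, Immorlica, Jagadeesan, and Lucier (2025) show that such an intermediary never lowers welfare when the production technology is sold at cost. We study how far this guarantee extends in their game (identical consumers, convex and log-concave production costs, per-unit prices) when a supplier can charge up to $\mu$ times its cost. With their fixed consumer fee, it fails for every $\mu>1$: for suitable cost functions, the intermediary lowers welfare by an arbitrarily large factor. For power costs and a monopolist supplier, the worst-case factor is $(e+o(1))\,C\ln C$. We then consider every fee schedule that permits trade and under which the fee is nondecreasing in quality while quality net of the fee is strictly increasing. If $\mu<C$, a linear fee protects both quality and welfare for every cost function in the class. No such schedule protects quality if $\mu>C$, and none protects welfare if $\mu\ge 43C$. The largest markup that these schedules can tolerate is thus proportional to the size of the audience.
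\end{abstract}

\section{Introduction}

Digital content is increasingly made with tools that are rented by the unit, such as generative models priced per token. A creator's audience can rent the same tools. The economic case for the creator is then one of scale, since a single act of production serves many people.

\citet{AIJL} formalize this in a game with technology suppliers, an intermediary who chooses quality but not its fee, and consumers who may produce for themselves. With competing suppliers, they prove that the intermediary can only raise welfare, and that consumers and suppliers lose nothing from its presence. They also introduce a monopolist supplier and a linear fee, but do not analyze welfare in these extensions.

In this work, we ask how much supplier market power their welfare guarantee can withstand. The difficulty is that an intermediary changes the demand that the supplier faces. Consumers who produce for themselves spend less as the technology becomes more expensive, which keeps its price down. An intermediary cannot cut back in the same way, because its content must remain worth the fee. A high price therefore transfers the fees to the supplier. It also removes the consumers' option to produce good content themselves, which is the pressure that kept the intermediary's quality high.

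\paragraph{Model and results overview.} We use the game and the class of cost functions of \citet{AIJL}. A supplier can charge up to $\mu$ times its cost before buyers switch to another way of producing. Their baseline corresponds to $\mu=1$ and their monopolist to $\mu=\infty$. We compare every equilibrium with the \emph{worst} equilibrium of the same market without the intermediary, so the losses below come on top of the usual loss from market power.

\begin{itemize}
\item \textbf{A larger audience permits a larger loss.} Take a fixed fee, a monopolist, and costs $g(w)=w^\beta$. For every $\beta>1$, there is a technology level at which the intermediary divides welfare by more than $2C/e$. If $C\ge4$, the supplier and all consumers are strictly worse off there, while the intermediary earns nothing. The worst case over power costs is $(e+o(1))\,C\ln C$ (Theorem~\ref{thm:power}).

\item \textbf{A fixed fee tolerates no markup.} For every cost function in the class, all sufficiently small markups make the intermediary harmful at some technology level (Theorem~\ref{thm:every}). For every $\mu>1$, the loss over the class is unbounded (Theorem~\ref{thm:unbounded}).

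\item \textbf{The best fee schedule tolerates a markup of order $C$.} If $\mu<C$, a suitable linear fee guarantees that the intermediary lowers neither quality nor welfare (Theorem~\ref{thm:linear}). Our main result is a matching lower bound for all \emph{regular} schedules: those that permit trade, with a nondecreasing fee and strictly increasing quality net of the fee. Each of them lowers quality for some cost function if $\mu>C$, and lowers welfare for some cost function if $\mu\ge43C$. For a given schedule and audience, the worst-case loss grows at least as $\log\mu$, and linear fees attain this rate (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Model extension.} If the intermediary sets its own fee after seeing the supplier's price, the welfare guarantee holds for every $\mu$ (Section~\ref{sec:extension}). The losses thus require both market power and a fee schedule that is set in advance.

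\subsection{Related work}

Our results relate to work on \textit{creators and generative AI}, \textit{downstream entry and sharing}, and \textit{worst-case analysis of pricing and intermediation}.

\paragraph{Creators and generative AI.} The closest work is \citet{AIJL}, from whom we take the model and the survival thresholds. For power costs, their Lemma~17 already shows that a monopolist who admits the intermediary charges the highest price that the intermediary can survive. We quantify the welfare cost of this behavior and determine when a fee schedule can prevent it. Other work finds adverse effects that run through training data \citep{TB,LMYY}, a channel that is absent here.

\paragraph{Downstream entry and sharing.} It is known that downstream entry can backfire through the upstream price. \citet{Tyagi} gives demand conditions under which entry lowers output. \citet{Obradovits} shows that an input-efficient, low-quality entrant can induce a monopolist supplier to raise its price, exclude a high-quality incumbent, and reduce welfare. Our mechanism is of the same kind. We add worst-case bounds in the audience size and the markup, and an impossibility result across fee schedules. \citet{BBL} and \citet{Varian} study how sellers of information goods respond to sharing, and our Proposition~\ref{prop:free} follows Varian's reasoning. \citet{EW} obtain harmful intermediation from a different constraint, namely that direct and intermediated prices must coincide.

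\paragraph{Worst-case analysis of pricing and intermediation.} \citet{ABGP} and \citet{LRTWZ} bound the revenue of a seller who faces intermediaries. In the latter paper, an intermediary who controls access to the auction can leave the seller an arbitrarily small share. Our intermediary controls neither access nor its fee, and we measure welfare. Our examples use demand curves along which revenue or profit is nearly constant, a standard device \citep{BBM,KS}.

\section{Model}\label{sec:model}

There is one supplier, one intermediary, and $C\ge2$ identical consumers. Content of quality $w\ge0$ is worth $w$ to each person who consumes it and takes $g(w)$ units of the technology to produce. We call $g$ \emph{admissible} if it meets the hypotheses of Theorem~5 of \citet{AIJL}, under which their welfare results are stated. That is, $g$ is continuously differentiable, strictly increasing, strictly convex, and strictly log-concave, with $g(0)=g'(0)=0$ and
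\[
\lim_{w\to\infty}g'(w)=\lim_{w\to\infty}\frac{g\big(w-g(w)/g'(w)\big)}{g'(w)}=\infty .
\]

A unit of the technology costs $c>0$, and the supplier offers it at price $p$. Both figures include any accompanying human labor. Buyers also have a fallback with unit cost $\mu c$, where $\mu\in[1,\infty]$. This may be manual production or a less efficient rival that sells at cost. A price above $\mu c$ attracts nobody, so we restrict the supplier to finite prices in $[c,\mu c]$.

A consumer who buys quality $w$ from the intermediary pays a fee $a(w)\ge0$ and keeps $n(w)=w-a(w)$. We call the schedule $a$ \emph{regular} if $a$ is nondecreasing, $n$ is strictly increasing, and $0<a(w)<w$ for some $w$. The first two conditions are familiar from security design \citep{DKS}, and they make $a$ $1$-Lipschitz. Without the third, the intermediary could never trade. Examples include the fixed fee $a(w)=\alpha>0$, the linear fee $a(w)=\theta w$ with $0<\theta<1$, their sum, and a linear fee with a cap.

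\paragraph{Stages of the game.}
\begin{enumerate}
\item The supplier posts $p$.
\item The intermediary chooses a quality $w$ and pays $pg(w)$. Choosing $w=0$ means staying out.
\item Each consumer either buys from the intermediary or produces content for personal use at price $p$.
\end{enumerate}

\subsection{Utility functions and the benchmark}

The supplier earns $p-c$ per unit sold, and the intermediary earns its fees less its production cost. A consumer who produces alone has quality, utility, demand, and spending
\[
w^*(p)=\operatorname*{arg\,max}_{w\ge0}\,(w-pg(w)),\quad u(p)=\max_{w\ge0}\,(w-pg(w)),\quad q(p)=g(w^*(p)),\quad s(p)=pq(p).
\]
We report welfare $W$ and supplier profit $\pi$ \emph{per consumer}.

Without the intermediary, the supplier maximizes $\pi^D(p)=(p-c)q(p)=(1-c/p)s(p)$ over $[c,\mu c]$. Let $p_0$ be the largest maximizer, and define the \emph{benchmark}
\[
w_0=w^*(p_0),\qquad \pi_0=\pi^D(p_0),\qquad W_0=w_0-cg(w_0)=u(p_0)+\pi_0 .
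\]
When consumers produce alone, quality and welfare fall as the price rises above $c$. The benchmark is therefore the worst equilibrium without the intermediary. The \emph{loss} at an equilibrium with the intermediary is $W_0/W$.

\subsection{Equilibrium concept and structure}

We study pure subgame perfect equilibria, and our results hold under any tiebreaking. Let $\underline w(p)$ solve $n(w)=u(p)$. This is the least quality that consumers will buy. Put
\[
V(p)=\max_{w\ge\underline w(p)}\big(Ca(w)-pg(w)\big),
\]
with $\underline w(p)=\infty$ and $V(p)=-\infty$ if there is no solution. The following is proved in Appendix~\ref{app:model}.

\begin{proposition}\label{prop:eq}
For admissible $g$ and regular $a$, an equilibrium exists. In every equilibrium, each price $p$ is followed by one of two outcomes.
\begin{itemize}
\item \emph{Direct}, which requires $V(p)\le0$: the intermediary stays out and each consumer produces $w^*(p)$.
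\item \emph{Intermediated}, which requires $V(p)\ge0$: all consumers buy a quality $w$ that attains $V(p)$.
\end{itemize}
\end{proposition}

An intermediated outcome has welfare $W=w-cg(w)/C$. In either outcome, $W\ge u(p)+\pi$. When $\mu=1$, this gives $W\ge W_0$, as in Theorem~15 of \citet{AIJL}.

\section{Welfare Losses under a Fixed Fee}\label{sec:fixed}

In this section $a(w)=\alpha$. Then $V(p)=\alpha C-F(p)$, where $F(p)=pg(\alpha+u(p))$. We use the following facts from \citet[Theorem~5 and Lemmas~24 and~25]{AIJL}. There is a unique price $T_*$ with $s(T_*)=\alpha$. The function $F$ strictly decreases up to $T_*$, where it equals $\alpha$, and strictly increases afterwards. The equation $F(p)=\alpha C$ has two solutions $T_L<T_*<T_U$. Thus prices in $(T_L,T_U)$ lead to intermediation, and prices outside $[T_L,T_U]$ do not. Proofs for this section are in Appendix~\ref{app:fixed}.

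\subsection{Power Cost Functions}

We begin with the costs for which \citet{AIJL} study a monopolist.

\begin{example}
Let $g(w)=w^2$, $C=100$, $\alpha=1$, $c=0.001$, and $\mu=\infty$. Without the intermediary, the price is $0.002$ and quality is $250$. Each consumer gets $125$, and the supplier earns $62.5$ per consumer. With the intermediary, $T_L\approx0.0006$ and $T_U\approx99.5$. No low price can keep the intermediary out, and the supplier charges $T_U$. Quality falls to about $1.0025$. Each consumer gets about $0.0025$, the supplier earns less than $1$ per consumer, and the intermediary earns nothing.
\end{example}

Let $\xi_L<1<\xi_U$ be the two solutions of $e^{x-1}=Cx$.

\begin{theorem}\label{thm:power}
Let $g(w)=w^\beta$ with $\beta>1$. Fix the fee $\alpha>0$ and $C\ge2$.
\begin{enumerate}
\item[(a)] If $\mu=\infty$ and $c=T_L$, every equilibrium has $W_0/W>2C/e$. The intermediary earns zero and consumers are strictly worse off than in the benchmark. If $C\ge4$, the supplier is strictly worse off too.
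\item[(b)] For each $\mu>1$ and all $\beta$ sufficiently close to $1$, every equilibrium at $c=T_L$ has $W_0/W>2C/e$.
\item[(c)] If $\mu=\infty$, the supremum $H(C)$ of $W_0/W$ over $\beta>1$, $c>0$, and equilibria satisfies
\[
\frac{\xi_U}{\xi_L}\le H(C)\le\frac{C}{C-1}\cdot\frac{\xi_U}{\xi_L}.
\]
In particular, $H(C)=(e+o(1))\,C\ln C$ as $C\to\infty$.
\end{enumerate}
\end{theorem}

Part (a) is an analogue of Braess's paradox: adding a cheaper route from supplier to consumers can hurt everyone who was already in the market. The loss grows with $C$ because a larger audience lets the intermediary survive at lower prices. There, consumers could have made content worth far more than the fee.

\subsection{General Cost Functions}

One might hope that some other cost function is immune to small markups. None is.

\begin{theorem}\label{thm:every}
Fix an admissible $g$, the fee $\alpha>0$, and $C\ge2$, and let $c=T_L$. For all $\mu>1$ sufficiently close to $1$, every equilibrium has $W<W_0$.
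\end{theorem}

The reason is that a small markup has a negligible effect on benchmark welfare, since consumers choose quality optimally. The intermediary already supplies too little quality at $T_L$, so a further reduction has a first-order cost. If the cost function may depend on the markup, this cost has no bound.

\begin{theorem}\label{thm:unbounded}
Fix $\mu>1$, $C\ge2$, $c>0$, and the fee $\alpha>0$. For every $K$, there is an admissible $g$ such that $W_0\ge u(p_0)>K$, while every equilibrium with the intermediary has quality and welfare below $2C\alpha$.
\end{theorem}

The worst-case loss under a fixed fee therefore jumps from $1$ at $\mu=1$ to $\infty$ at every $\mu>1$.

\section{The Limits of Fee Design}\label{sec:fees}

We now let a platform choose the fee schedule. It knows $C$ and $\mu$, but it must commit before the cost function is known. Proofs for this section are in Appendix~\ref{app:fees}.

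\subsection{Linear fees}

For power costs and a large enough audience, \citet[Theorem~19]{AIJL} show that a linear fee keeps the intermediary in the market. We show that it also protects welfare from market power.

\begin{theorem}\label{thm:linear}
Let $g$ be admissible, $c>0$, and $a(w)=\theta w$ with $1/C<\theta<1$.
\begin{enumerate}
\item[(a)] If $\mu\le\theta C$, every equilibrium has quality $w\ge w_0$ and welfare $W\ge W_0$.
\item[(b)] If $\theta C<\mu<\infty$, every equilibrium has
$\displaystyle\frac{W_0}{W}\le\frac{C}{1-\theta}\Big(1+\ln\frac{\mu-1}{\theta C-1}\Big)$.
\end{enumerate}
\end{theorem}

The intermediary values a unit of quality at $\theta C$, which offsets any markup up to $\theta C$. A suitable $\theta$ exists whenever $\mu<C$.

\subsection{A lower bound for all regular schedules}

Our main result shows that no regular schedule does substantially better.

\begin{theorem}\label{thm:lower}
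Let $a$ be any regular fee schedule, $C\ge2$, and $c>0$.
\begin{enumerate}
\item[(a)] If $\mu>C$, there is an admissible $g$ for which every equilibrium has quality $w<w_0$.
\item[(b)] If $\mu\ge43C$, there is an admissible $g$ for which every equilibrium has $W<W_0$. When $C\ge25$, it suffices that $\mu\ge12C$.
\item[(c)] There is $\gamma=\gamma(a,C)>0$ such that, for each finite $\mu\ge7C$, some admissible $g$ has $W_0/W\ge\gamma\ln(\mu/C)$ at every equilibrium. If $\mu=\infty$, the loss can be made arbitrarily large.
\end{enumerate}
\end{theorem}

Together, Theorems~\ref{thm:linear} and~\ref{thm:lower} place the critical markup at exactly $C$ for quality and between $C$ and $43C$ for welfare.

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
We choose a target quality $\hat w$ on the schedule and build $g$ around it. Quality up to $n(\hat w)$ is almost free, so even at a high price the intermediary must offer about $\hat w$ to keep its audience. The supplier can then collect nearly the whole fee $a(\hat w)$. We arrange for this to exceed what it could earn from any buyer who chooses quality freely.

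The obstacle is that a lower price improves the consumers' outside option. This pushes the intermediary up the schedule, where the supplier might collect a larger fee. For part (b), we show that every regular schedule has a target of one of two kinds. Above a \emph{flat} target, the fee grows so slowly that low prices yield little revenue. Above a \emph{steep} target, it grows so quickly that the intermediary cannot afford the quality that consumers would demand at low prices. In both cases equilibrium quality is at most about $\hat w$.
\end{proof}

\section{Extension: Fees Set by the Intermediary}\label{sec:extension}

Suppose that the intermediary chooses its fee together with its quality in Stage~2.

\begin{proposition}\label{prop:free}
In this game, for every admissible $g$, $c>0$, and $\mu\in[1,\infty]$, every equilibrium has $w\ge w_0$ and $W\ge W_0$.
\end{proposition}

As in \citet{Varian}, the audience then acts as a single buyer, and sharing amounts to dividing the supplier's cost by $C$. The proof is in Appendix~\ref{app:extension}.

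\section{Discussion}

We have shown that the welfare case for a fixed-fee intermediary rests on the technology being sold at cost. Rewarding quality extends the guarantee to markups of the order of the audience size, and no regular schedule extends it beyond that order. Under a linear fee, the guarantee is thus weakest for creators with small audiences.

Several questions remain. We have not determined the best constant in the welfare threshold. The constant $\gamma$ depends on the schedule, so a schedule tuned to $\mu$ might lose less than order $\log\mu$. Our lower bound does not cover tiered schedules, in which the fee jumps. It would also be interesting to allow heterogeneous consumers or nonlinear pricing by the supplier.

\appendix

\section{Useful lemmas}

For admissible $g$, the first-order condition and the envelope theorem give
\begin{equation}\label{eq:dual}
g'(w^*(p))=\frac1p,\qquad u'(p)=-q(p),\qquad w^*(p)=u(p)+s(p),\qquad g(w)=\sup_{t>0}\frac{w-u(t)}{t}.
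\end{equation}
The functions $w^*,u,q,s$ are positive, continuous, and strictly decreasing. For $s=(g/g')\circ w^*$, this uses log-concavity.

We use two changes of units. Multiplying $g$ by a constant, and dividing $c$ and all prices by it, lets us take $c=1$. Replacing $g(w)$ and $a(w)$ by $g(\sigma w)/\sigma$ and $a(\sigma w)/\sigma$ lets us give any one positive fee any positive value. Both changes preserve admissibility, regularity, $\mu$, and the ratios $w_0/w$ and $W_0/W$.

The first lemma lets us specify a cost function through its spending curve.

\begin{lemma}\label{lem:build}
Let $s:(0,\infty)\to(0,\infty)$ be continuous and strictly decreasing, with $s(p)\to\infty$ as $p\to0$. Suppose that $u(p)=\int_p^\infty s(t)\,dt/t$ is finite. Then $g(w)=\sup_{t>0}(w-u(t))/t$ is admissible, with spending $s$ and utility $u$.
\end{lemma}
\begin{proof}
The function $\omega=u+s$ is a decreasing homeomorphism of $(0,\infty)$. The derivative of $(w-u(t))/t$ in $t$ is $(\omega(t)-w)/t^2$, so for $w>0$ the supremum is attained only at $t=\omega^{-1}(w)$. Hence $g(\omega(t))=s(t)/t$ and, by the envelope theorem, $g'(\omega(t))=1/t$. It follows that $g(0)=g(0+)=0$, that $g'$ increases strictly and continuously from $0$ to $\infty$, and that $g/g'=s\circ\omega^{-1}$ is strictly increasing. Also $w^*=\omega$, so spending and utility are as claimed. Finally, at $w=\omega(t)$,
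\[
\frac{g(w-g(w)/g'(w))}{g'(w)}=t\,g(u(t))\ge\frac{u(t)-u(2t)}{2}\ge\frac{\ln2}{2}\,s(2t),
\]
which tends to $\infty$ as $t\to0$.
\end{proof}

\begin{lemma}\label{lem:quality}
If an equilibrium has quality $w\ge w_0$, then $W\ge W_0$.
\end{lemma}
\begin{proof}
Take $c=1$. In a direct outcome, $w\ge w_0$ means $p\le p_0$, and the claim follows. In an intermediated outcome, the fee is at least $pg(w)/C$ and at most $w-u(p)$. Therefore
\[
W=w-\frac{g(w)}C\ge\Big(1-\frac1p\Big)w+\frac{u(p)}p\ge\Big(1-\frac1p\Big)w_0+\frac{w_0-pg(w_0)}p=W_0.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Proposition~\ref{prop:eq}]
Since $n(0)\le0<u(p)$, we have $\underline w(p)>0$. Consumers reject qualities below $\underline w(p)$ and accept those above it. The intermediary can thus come arbitrarily close to $\max(V(p),0)$ and cannot exceed it, so it earns exactly this amount. If it does so with $w>0$, its revenue is positive, so $w\ge\underline w(p)$ and $a(w)>0$. Its profit is then at most $Ca(w)-pg(w)\le V(p)$. Equality forces all consumers to buy and $w$ to attain $V(p)$.

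For existence, let indifferent consumers buy. Choose $\bar w$ with $cg(w)>Cw$ for all $w\ge\bar w$. Accepted fees satisfy $a(w)<w$, so such qualities lose money. The intermediary therefore chooses between staying out and the interval $[\min(\underline w(p),\bar w),\bar w]$, which varies continuously with $p$. (Take $\bar w$ large enough that $a(\bar w)<\bar w$, so that the endpoint $\bar w$ is never optimal.) By the maximum theorem, the pairs of a price and an optimal response form a closed set, on which supplier profit is continuous. If $\mu=\infty$, the consumed quality satisfies $pg(w)\le Cw$, so $w\to0$ as $p\to\infty$, and hence $\pi\le w\to0$. Selecting at each price the optimal response best for the supplier therefore gives a profit that attains its maximum.
\end{proof}

\section{Proofs for Section~\ref{sec:fixed}}\label{app:fixed}

\subsection{Proof of Theorem~\ref{thm:power}}

\begin{proof}
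Take $\alpha=1$. For power costs, $s(p)$ is proportional to $p^{-1/(\beta-1)}$, with $w^*=\beta s$ and $u=(\beta-1)s$. The profit $\pi^D$ strictly increases up to $\beta c$ and strictly decreases afterwards. With $x=1/s(p)$,
\[
F(p)=\frac{\psi(x)}x,\qquad\text{where }\psi(x)=\Big(\frac{x+\beta-1}{\beta}\Big)^\beta .
\]
So $T_L$ and $T_U$ correspond to the roots $x_L<1<x_U$ of $\psi(x)=Cx$, and $T_L/T_*=x_L^{\beta-1}$. Jensen's inequality gives $\beta Cx_L=\beta\psi(x_L)\le x_L^\beta+\beta-1$. Dividing by $x_L$,
\begin{equation}\label{eq:uL}
u(T_L)=\frac{\beta-1}{x_L}\ge C\beta-\frac{T_L}{T_*}>(C-1)\beta .
\end{equation}
Next, $x_L=\psi(x_L)/C<1/C$, and $T_U\ge CT_*$ because $F(p)/p$ is decreasing. Hence
\begin{equation}\label{eq:width}
T_U/T_L>C^\beta>\max(C,\beta).
\end{equation}

We use the following version of the pricing argument of \citet{AIJL}.
\begin{quote}
$(\ast)$ If $\beta c\le T_U\le\mu c$, every equilibrium is either direct at a price at most $T_L$ or intermediated at price $T_U$.
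\end{quote}
Indeed, intermediation at price $p$ yields $(1-c/p)F(p)/C\le1-c/p$, and prices just below $T_U$ yield arbitrarily close to $1-c/T_U$. A direct outcome at $p\ge T_U$ yields $\pi^D(p)\le\pi^D(T_U)<1-c/T_U$, since $s(T_U)<1$.

\paragraph{Part (a).} Let $c=T_L$. Consider any intermediated outcome at a price $p\ge T_*$. Its quality is at most $1+u(T_*)=\beta=w^*(T_*)$, and $w-cg(w)/C$ is increasing up to this value. Since $g(\beta)=1/T_*$, inequality \eqref{eq:uL} gives
\[
W\le\beta-\frac{T_L}{CT_*}\le\frac{u(c)}C .
\]
The benchmark has $p_0=\beta c$, so
\[
W_0=(\beta-1/\beta)\,s(\beta c)=\kappa_\beta\,u(c),\qquad\text{where }\kappa_\beta=(1+1/\beta)\,\beta^{-1/(\beta-1)} .
\]
Put $t=\beta^{-1/2}$. Then $\ln\beta/(\beta-1)\le t$, and $\ln(1+t^2)-t$ is strictly decreasing on $[0,1]$. Hence $\kappa_\beta>2/e$ and $W_0/W>2C/e$.

The price $c$ yields no profit, so by \eqref{eq:width} and $(\ast)$ the equilibrium is intermediated at $T_U$ and this bound applies. The intermediary earns zero. Consumers lose because $T_U>\beta c$. By \eqref{eq:uL}, $\pi_0=\beta^{-1/(\beta-1)}u(c)/\beta>(C-1)/e$. For $C\ge4$ this exceeds $1$, while $\pi<1$.

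\paragraph{Part (b).} Take $\beta\le\mu$, so that $p_0=\beta c$. If $\mu c\ge T_U$, the proof of (a) applies unchanged. Otherwise every price in $(c,\mu c]$ leads to intermediation. The price $\mu c$ yields at least $(1-1/\mu)/C$, since $F\ge1$. Prices up to $T_*$ yield at most $1-T_L/T_*=1-x_L^{\beta-1}$. This tends to $0$ as $\beta\to1$, because $x_L\ge(1-1/\beta)^\beta/C$. So for $\beta$ near $1$ the equilibrium price exceeds $T_*$, and the bound from (a) applies.

\paragraph{Part (c).} Consider an equilibrium with $W<W_0$. Suppose first that $\beta c\notin[T_L,T_U]$. The supplier can then secure $\pi_0$, which no other direct outcome matches. So the equilibrium is intermediated, with $\pi\ge\pi_0$. If $\beta c>T_U$, then $W\ge u(p)+\pi_0>W_0$. If $\beta c<T_L$, then $\pi_0=u(\beta c)/\beta>1>\pi$ by \eqref{eq:uL}. Both are contradictions.

Thus $p_0=\beta c\in[T_L,T_U]$. A direct outcome at a price at most $T_L$ has $W\ge W_0$, so by $(\ast)$ the equilibrium is intermediated at $T_U$. Write $w_L=1+u(T_L)$ and $w_U=1+u(T_U)$, so that $W=w_U-c/T_U$. We claim that
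\begin{equation}\label{eq:ratio}
\frac{W_0}{W}\le\frac{C}{C-1}\cdot\frac{w_L}{w_U}.
\end{equation}
If $c\le T_L$, then $W\ge w_U-1/C\ge(1-1/C)w_U$ by \eqref{eq:width}. Moreover $\pi^D(T_L)\le1$, since otherwise the supplier would price just below $T_L$. As $p_0\ge T_L$, we get $W_0\le u(T_L)+\pi^D(T_L)\le w_L$, which proves \eqref{eq:ratio}. If $T_L<c<T_U$, then $W_0/W\le u(c)/(w_U-c/T_U)$. A convex function divided by a positive affine function is quasiconvex, so this is at most its larger value at $c=T_L$ or $c=T_U$. The former obeys the bound in \eqref{eq:ratio} and the latter is $1$.

At either threshold, set $y=\beta/(1+u)=\beta x/(x+\beta-1)$. Then $x/y=(\beta-1)/(\beta-y)$ and $Cx=(x/y)^\beta$, so
\[
Cy=\Big(\frac xy\Big)^{\beta-1}=\Big(1-\frac{y-1}{\beta-1}\Big)^{-(\beta-1)}\ge e^{y-1}.
\]
Hence $\beta/w_L$ and $\beta/w_U$ both lie in $[\xi_L,\xi_U]$. With \eqref{eq:ratio}, this proves the upper bound.

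For the lower bound, take $c=T_L$, where
\[
\frac{W_0}W\ge\frac{\kappa_\beta(\beta-1)/x_L}{1+(\beta-1)/x_U}.
\]
As $\beta\to\infty$, we have $\kappa_\beta\to1$ and $\psi(x)\to e^{x-1}$. Since $e^{x-1}-Cx$ changes sign at both roots, $x_L\to\xi_L$ and $x_U\to\xi_U$. The right side therefore tends to $\xi_U/\xi_L$. Finally, as $C\to\infty$, $\xi_L=e^{\xi_L-1}/C\sim1/(eC)$ and $\xi_U=1+\ln C+\ln\xi_U\sim\ln C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:every}}

\begin{proof}
Let $\mu=1+\varepsilon$ with $\mu c<T_U$. Each price $p\in(c,\mu c]$ leads to intermediation and yields $(p-c)g(\alpha+u(p))/C$. Comparing with the price $\mu c$ and using continuity, the equilibrium price satisfies $p-c\ge\varepsilon c/2$ for small $\varepsilon$.

Let $f(w)=w-cg(w)/C$ and $w_L=\alpha+u(c)$. Since $c=T_L$, we have $f(w_L)=u(c)$. Since $s(c)>\alpha$, we have $w_L<w^*(c)$, so $f'\ge1-1/C\ge1/2$ on $[0,w_L]$. Therefore
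\[
W=f(\alpha+u(p))\le u(c)-\tfrac12\big(u(c)-u(p)\big)\le u(c)-\tfrac14\varepsilon c\,q(\mu c).
\]
On the other hand, $p_0\le\mu c$ gives
\[
W_0\ge u(\mu c)+\varepsilon c\,q(\mu c)\ge u(c)-\varepsilon c\,\big(q(c)-q(\mu c)\big).
\]
For small $\varepsilon$ we have $q(c)-q(\mu c)<q(\mu c)/4$, so $W<W_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unbounded}}

\begin{proof}
Take $c=1$ and $\hat p=\min(\mu,3/2)$. Fix $\eta>0$ with
\[
\eta\,(10+1/\ln\hat p)<\alpha/3\qquad\text{and}\qquad5\eta<(1-1/\hat p)\,\alpha/C .
\]
For large $N$, Lemma~\ref{lem:build} gives an admissible $g$ with
\[
s(p)=\eta\int_1^Np^{-t}\,dt+10\eta Np^{-N},\qquad u(p)=\eta\int_1^Np^{-t}\,\frac{dt}t+10\eta\,p^{-N}.
\]

\paragraph{Without the intermediary.} For $x=\ln p\ge0$, we have $\pi^D(p)\le x\,s(p)\le\eta+10\eta Nxe^{-Nx}$. This is always below $5\eta$, and it is below $2.5\eta$ when $Nx\ge3$. For large $N$, the price $e^{1/N}$ is feasible and yields at least $10\eta N(1-e^{-1/N})/e>3\eta$. Hence $p_0<e^{3/N}$ and $u(p_0)\ge\eta e^{-3}\ln N$, which exceeds $K$ for large $N$.

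\paragraph{With the intermediary.} By the choice of $\eta$, we have $u(\hat p)<\alpha/3$. For large $N$, we also have $u(1)>4\alpha/3$. If $w\le u(1)$, only $t\ge1$ can give a positive term in the supremum in \eqref{eq:dual}, so $g(w)\le w$. Thus
\[
\alpha\le F(\hat p)<\tfrac32\cdot\tfrac43\,\alpha\le C\alpha .
\]
The price $\hat p$ therefore leads to intermediation and yields more than $5\eta$. No direct outcome matches this, so every equilibrium is intermediated. Its quality satisfies $g(w)\le pg(w)\le C\alpha$, and so
\[
W\le w\le u(\hat p)+\hat p\,g(w)<\alpha/3+\tfrac32C\alpha<2C\alpha.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:fees}}\label{app:fees}

Throughout this appendix, $c=1$.

\subsection{Proof of Theorem~\ref{thm:linear}}

\begin{proof}
The objective $\theta Cw-pg(w)$ is strictly concave and peaks at $w^*(p/(\theta C))$. An intermediary that enters therefore produces $\max\{\underline w(p),\,w^*(p/(\theta C))\}$. In particular, $V$ is finite and continuous.

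\paragraph{Part (a).} By Lemma~\ref{lem:quality}, it suffices to show $w\ge w_0$. Since $p\le\theta C$, every intermediated outcome has quality at least $w^*(1)\ge w_0$. It remains to rule out a direct equilibrium at a price $p_1>p_0$.

Such an equilibrium yields $\pi^D(p_1)<\pi_0$, so the outcome after price $p_0$ must be intermediated. Let $T$ be the supremum of the prices in $[p_0,p_1]$ whose outcome is intermediated. Either $T=p_1$ or the prices just above $T$ are direct, so $V(T)=0$ by continuity. Take intermediated prices $t_j\to T$ in $[p_0,T]$, with qualities $w_j\ge w_0$. The unconstrained maximum of the intermediary's objective is at least $\theta Cu(1)>0$, whereas $V(t_j)\to0$. So $w_j=\underline w(t_j)$ for large $j$, and
\[
a(w_j)=w_j-u(t_j)\ge w_0-u(p_0)=s(p_0).
\]
The supplier's profit at $t_j$ is $(1-1/t_j)\big(a(w_j)-V(t_j)/C\big)$. Its lower limit is at least $(1-1/p_0)s(p_0)=\pi_0$, which contradicts the optimality of $p_1$.

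\paragraph{Part (b).} Let $t=\theta C$, and let $\pi$ be the equilibrium profit. At any price $p\in(1,\mu]$, the supplier sells at least $q(p)$ units in total under either outcome. Hence $q(p)\le C\pi/(p-1)$, and integrating gives
\[
u(t)\le u(\mu)+C\pi\ln\frac{\mu-1}{t-1}.
\]
If $(1-\theta)w^*(1)<u(t)$, then $W_0\le w^*(1)<u(t)/(1-\theta)$. Otherwise, at price $t$ the intermediary enters with quality $w^*(1)$ and earns $tu(1)>0$. Then $(t-1)q(1)\le C\pi$, so $W_0\le u(1)\le u(t)+C\pi$. In both cases $W_0\le(u(t)+C\pi)/(1-\theta)$. The claim follows from $W\ge u(\mu)+\pi$.
\end{proof}

\subsection{Two-step spending curves}

All examples for Theorem~\ref{thm:lower} come from one family. Fix parameters with
\begin{equation}\label{eq:params}
1<r<v,\qquad b>0,\qquad0<h<1,\qquad h(1-1/v)<1-1/r .
\end{equation}
Let $S(p)$ equal $1$ on $(0,r]$, $h$ on $(r,v]$, and $0$ on $(v,\infty]$. Define
\[
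U(p)=b+\int_p^\infty S(t)\,\frac{dt}t,\qquad G(w)=\sup_{t>0}\frac{w-U(t)}t .
\]
The function $G$ is nonnegative, and it is positive for $w>b$.

\begin{lemma}\label{lem:G}
The function $G$ has the following properties.
\begin{enumerate}
\item[(i)] $G(U(r)+z)=z/r$ for $z\in[h,1]$.
\item[(ii)] $G(w)\le e^{w-U(r)-1}/r$ for all $w\ge0$.
\item[(iii)] $G(w+d)\ge e^dG(w)$ for all $w,d\ge0$.
\item[(iv)] $p\,G(U(p)+A)\le\max\{he^{A/h-1},e^{A-1}\}$ for $p\le v$ and $A\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $U$ is convex, with one-sided slopes $-1/r$ and $-h/r$ at $r$. So $U(t)\ge U(r)-z(t-r)/r$ for all $t$, with equality at $t=r$.

(ii) Use $U(t)\ge U(r)-\ln(t/r)$ and then $y\le e^{y-1}$ with $y=w-U(r)+\ln(t/r)$.

(iii) Since $S\le1$, we have $U(te^{-d})\le U(t)+d$. Replace $t$ by $te^{-d}$ in the supremum.

(iv) Put $y=\ln(p/t)$. The term $p\,(A+U(p)-U(t))/t$ is at most $e^y(A-hy)$ for $t\le p$, and at most $e^y(A-y)$ for $t\ge p$. Maximize each bound over $y$.
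\end{proof}

The function $G$ is not itself admissible, so we approximate it. Let $g_j$ be the admissible cost function that Lemma~\ref{lem:build} associates with
\[
s_j(p)=j\int_0^{1/j}S(pe^{-x})\,dx+\frac bj\,p^{-1/j},\qquad
u_j(p)=j\int_0^{1/j}\big(U(pe^{-x})-b\big)\,dx+b\,p^{-1/j}.
\]
Then $s_j\ge S$, $s_j\to S$ pointwise, and $u_j\to U$ locally uniformly on $(0,\infty)$. These functions are monotone and their limits are left-continuous, so
\begin{equation}\label{eq:usc}
p_j\to p\in(0,\infty]\quad\Longrightarrow\quad\limsup_js_j(p_j)\le S(p)\ \text{ and }\ \limsup_ju_j(p_j)\le U(p),
\end{equation}
where $U(\infty)=b$. Also $g_j\to G$ uniformly on each interval $[0,B]$. To see this, note that both suprema are nonnegative. Terms with small $t$ are negative for all $j$, because $u_j\ge U-b$. Terms with $t\ge T$ are at most $B/T$. The remaining terms converge uniformly.

Call $w$ a \emph{limit quality} if it is a limit point of a sequence $(w_j)$, where $w_j$ is the quality consumed in some equilibrium under $g_j$. The next lemma identifies the possible limit qualities.

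\begin{lemma}\label{lem:squeeze}
Let $a$ be regular, and let $\hat w$ satisfy $n(\hat w)=b$ and $\hat a:=a(\hat w)>0$. Put
\[
\hat p=\frac{C\hat a}{G(\hat w)},\qquad\hat\pi=\hat a-\frac{G(\hat w)}C ,
\]
and assume \eqref{eq:params}, $v<\hat p\le\mu$, and $\hat\pi>1-1/(Cr)$.
\begin{enumerate}
\item[(i)] Under $g_j$, benchmark quality tends to $U(r)+1$ and benchmark welfare tends to $U(r)+1-1/r$.
\item[(ii)] For large $j$, all equilibria are intermediated and have uniformly bounded quality. For each limit quality $w>\hat w$, we have $a(w)\le2\ln(2C)$, and there is $p\in[1,v)$ with
\begin{equation}\label{eq:escape}
n(w)=U(p),\qquad p\,G(w)\le Ca(w),\qquad(p-1)\,G(w)\ge C\hat\pi .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:params}, the function $(1-1/p)S(p)$ has the unique maximizer $r$ on $[1,\infty]$. The price $r$ is feasible and yields at least $1-1/r$ under $g_j$. By \eqref{eq:usc}, the benchmark prices $p_{0,j}$ therefore tend to $r$, and $s_j(p_{0,j})\to1$. The limits follow from $w_0=u(p_0)+s(p_0)$ and $W_0=u(p_0)+\pi_0$.

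(ii) Fix $p\in(v,\hat p)$. Since $u_j(p)\to b=n(\hat w)$, the least acceptable quality at $p$ tends to $\hat w$. The intermediary's profit from that quality tends to $C\hat a-pG(\hat w)>0$. So for large $j$ it enters with at least that quality, and the supplier earns at least $(p-1)G(\hat w)/C-o(1)$. Letting $p\uparrow\hat p$ shows that equilibrium profit is at least $\hat\pi-o(1)$.

Now consider an intermediated outcome at any price $p$ with $n(w)>u_j(p)$. The intermediary could lower its quality slightly and keep all consumers. As $a$ is $1$-Lipschitz, optimality requires $pg_j'(w)\le C$. Thus $w$ is at most what a consumer would produce at price $p/C$, and the supplier earns at most $(1-1/p)s_j(p/C)$. The same bound holds for a direct outcome. By \eqref{eq:usc} and \eqref{eq:params}, this bound is, uniformly in $p\ge1$, at most
\[
\max\Big\{1-\frac1{Cr},\ h\Big(1-\frac1{Cv}\Big)\Big\}+o(1)=1-\frac1{Cr}+o(1).
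\]
Since $\hat\pi>1-1/(Cr)$, for large $j$ every equilibrium $(p_j,w_j)$ is intermediated with $n(w_j)=u_j(p_j)$.

By \eqref{eq:dual}, $Cw_j\ge g_j(w_j)\ge2C\big(w_j-u_j(1/(2C))\big)$, so $w_j\le2u_j(1/(2C))$ is bounded. Pass to a subsequence with $w_j\to w$ and $p_j\to p\in[1,\infty]$. If $p\ge v$, then \eqref{eq:usc} gives $n(w)\le b$, so $w\le\hat w$. Otherwise \eqref{eq:escape} follows by taking limits. In that case
\[
Ca(w)\ge p\,G(w)\ge2C\big(w-U(p/(2C))\big)\ge2C\big(a(w)-\ln(2C)\big),
\]
so $a(w)\le2\ln(2C)$.
\end{proof}

Along a subsequence with limit quality $w$, welfare tends to $w-G(w)/C$. Suppose that a strict comparison with the limiting benchmark holds for every limit quality. By compactness, it then holds for every equilibrium under $g_j$ once $j$ is large. It therefore suffices to bound limit qualities and their welfare.

\subsection{Flat and steep targets}

Let $D=\{w:0<a(w)<w\}$. For a regular schedule, $D$ is nonempty and contains every point above any of its members. Put
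\[
\Lambda=\ln C+\tfrac12>1,\qquad\lambda=\ln2+\tfrac12<\tfrac65,\qquad\rho=\tfrac56(\Lambda-1).
\]
We call $\hat w\in D$
\begin{itemize}
\item \emph{flat} if $a(w)\le\Lambda a(\hat w)$ whenever $n(w)\le n(\hat w)+\lambda a(\hat w)$;
\item \emph{steep} if $a(w)-a(\hat w)\ge\rho\,\big(n(w)-n(\hat w)\big)$ for all $w\ge\hat w$.
\end{itemize}
Both properties are preserved by a change of units.

\begin{lemma}\label{lem:dichotomy}
Every regular schedule has a flat point or a steep point.
\end{lemma}
\begin{proof}
Suppose that no point is flat. Then each $x\in D$ has a witness $x'$ with $a(x')>\Lambda a(x)$ and $n(x')\le n(x)+\lambda a(x)$. Witnesses lie in $D$, so by iterating we see that $a$ is unbounded.

Fix $x_0\in D$, and let $B=\sup\{n(x):a(x)<\Lambda a(x_0)\}<\infty$. Given $w$ with $a(w)\ge\Lambda a(x_0)$, choose $x\ge x_0$ with $a(x)=a(w)/\Lambda$. Its witness has $a(x')>a(w)$, so $x'>w$ and
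\[
n(w)\le n(x)+\lambda a(w)/\Lambda .
\]
Repeat this step from $x$ until the fee drops below $\Lambda a(x_0)$. Summing the geometric series gives $n(w)\le B+\lambda a(w)/(\Lambda-1)$. Hence
\[
a(w)-\rho\,n(w)\ge\big(1-\tfrac56\lambda\big)a(w)-\rho B\to\infty\qquad\text{as }w\to\infty .
\]
The continuous function $a-\rho n$ thus attains its minimum on $[x_0,\infty)$, and any minimizer is steep.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
In each case we choose $\hat w\in D$, change units to give $\hat a=a(\hat w)$ a convenient value, set $b=n(\hat w)$, and apply Lemma~\ref{lem:squeeze}.

\paragraph{Part (a).} Take any $\hat w\in D$, with $\hat a=1$. For small $\delta>0$, let $r=1+\delta$, $v=1+2\delta$, and $h=1/3$. These satisfy \eqref{eq:params}. Put $\tau=h\ln(v/r)>0$, so that $\hat w=b+1=U(r)+1-\tau$. By Lemma~\ref{lem:G}(i), $G(\hat w)=(1-\tau)/r$. Hence $\hat\pi>1-1/(Cr)>1/2$. Also $\hat p=Cr/(1-\tau)\to C$ as $\delta\to0$, so $v<\hat p\le\mu$ for small $\delta$.

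A limit quality $w>\hat w$ would give $\hat\pi\le(1-1/v)\,a(w)\le4\delta\ln(2C)$ by \eqref{eq:escape}, which is false for small $\delta$. So all limit qualities are at most $\hat w$, while benchmark quality tends to $\hat w+\tau$.

\paragraph{Part (b), flat case.} Let $\hat w$ be flat, with $\hat a=1$. Take $r=2$, $v=2e$, and $h=1/2$. Then $U(2)=b+1/2$, so $\hat w=U(2)+1/2$ and $G(\hat w)=1/4$. Thus $\hat p=4C\in(v,\mu]$ and $\hat\pi=1-1/(4C)$, so Lemma~\ref{lem:squeeze} applies. Benchmark welfare tends to $\hat w$.

Suppose that $w$ and $p\in[1,v)$ satisfy \eqref{eq:escape}. Then $n(w)\le U(1)=b+\lambda$, so $a(w)\le\Lambda$ by flatness. We have $(p/2)e^{U(p)-U(2)}=\max\{1,\sqrt{p/2}\}\le\sqrt e$. Lemma~\ref{lem:G}(ii) now gives
\[
p\,G(w)\le\frac p2\,e^{U(p)-U(2)}\,e^{a(w)-1}\le e^{\Lambda-1/2}=C .
\]
Hence $\hat\pi\le1-1/p<1-1/(4C)$, a contradiction. So every limit quality satisfies $w\le\hat w$. Since $G(\hat w)>0$, its welfare $w-G(w)/C$ is strictly below $\hat w$.

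\paragraph{Part (b), steep case.} By Lemma~\ref{lem:dichotomy}, it remains to treat a steep $\hat w$. Choose $r$ and $k$ from the table, put $z=1-1/r$, and take units with $\hat a=kz$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $r$ & $k$ & $\hat a$ & $(k-1)z$ & $rk$\\
\midrule
$C=2$ & $16$ & $8/3$ & $5/2$ & $25/16$ & $128/3$\\
$3\le C\le24$ & $13$ & $13/4$ & $3$ & $27/13$ & $169/4$\\
$C\ge25$ & $2$ & $6$ & $3$ & $5/2$ & $12$\\
\bottomrule
\end{tabular}
\end{center}
Each row has $Crk\le\mu$ and satisfies
\begin{equation}\label{eq:table}
k-1<\ln(Ck)\qquad\text{and}\qquad\rho\Big(1-\frac1{\hat a}\Big)>\frac{\ln(Ck)}{(k-1)z}-1 .
\end{equation}
The first inequality holds because $\ln(16/3)>1.67$, $\ln(39/4)>2.27$, and $\ln150>5.01$. For the second, the first row has left side above $0.09$ and right side below $0.08$. In the other two rows, the left side is $\frac59\ln C-\frac5{18}$, and the right sides are below $\frac{13}{27}\ln C-0.43$ and $\frac25\ln C-0.28$, respectively.

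For small $\varepsilon>0$, set
\[
v=Crk\,e^{-\varepsilon},\qquad h=\frac{(k-1)z}{\ln(Ck)-\varepsilon}.
\]
By \eqref{eq:table} we have $h<z$, so \eqref{eq:params} holds. Moreover $U(r)=b+(k-1)z$, so $\hat w=U(r)+z$ and $G(\hat w)=z/r$. Thus $\hat p=Crk\in(v,\mu]$ and $\hat\pi>1$, so Lemma~\ref{lem:squeeze} applies. Benchmark welfare again tends to $\hat w$, and limit qualities $w\le\hat w$ have strictly lower welfare.

Consider a limit quality $w>\hat w$, with $p$ as in \eqref{eq:escape}. Write $\Delta a=a(w)-\hat a$ and $\Delta n=n(w)-b$. Since $\Delta n=U(p)-b\ge h\ln(v/p)$, and by Lemma~\ref{lem:G}(iii),
\[
\ln\frac p{\hat p}\ge-\varepsilon-\frac{\Delta n}h,\qquad\ln\frac{G(w)}{G(\hat w)}\ge\Delta a+\Delta n,\qquad\ln\frac{a(w)}{\hat a}\le\frac{\Delta a}{\hat a}.
\]
Steepness gives $\Delta n\le\Delta a/\rho$. Using $\hat p\,G(\hat w)=C\hat a$, we obtain
\[
0\ge\ln\frac{p\,G(w)}{Ca(w)}\ge-\varepsilon+\Big[1-\frac1{\hat a}-\frac1\rho\Big(\frac1h-1\Big)\Big]\Delta a .
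\]
By \eqref{eq:table}, the bracket has a positive limit as $\varepsilon\to0$. Hence $w-\hat w\le(1+1/\rho)\Delta a=O(\varepsilon)$, with a constant that depends only on $C$. Fix $\varepsilon$ small enough that this bound is below $z/(Cr)=G(\hat w)/C$. Then $w-G(w)/C<\hat w$, as required.

\paragraph{Part (c).} If $a$ is bounded, choose $\hat w\in D$ with $\sup a\le1.1\,a(\hat w)$. Otherwise choose any $\hat w\in D$. Take $\hat a=1$, $r=2$, $h=1/2$, and any $v\ge7$ with $Cv\le\mu$. Taking $t=v$ in the definition of $G$ and $p=v$ in Lemma~\ref{lem:G}(iv) gives
\[
1/v\le G(\hat w)\le e/(2v).
\]
Hence $v<2Cv/e\le\hat p\le Cv\le\mu$ and $\hat\pi\ge1-e/(2Cv)>\max\{1-1/(2C),\,0.9\}$. So Lemma~\ref{lem:squeeze} applies, and benchmark welfare tends to $b+\frac12\ln(v/2)+\frac12>\frac12\ln v$.

If $a$ is bounded, then \eqref{eq:escape} and Lemma~\ref{lem:G}(iv) would give $\hat\pi\le e^{1.2}/(2C)<0.9$. So all limit qualities are at most $\hat w$. If $a$ is unbounded, the set $\{w:a(w)\le2\ln(2C)\}$ is bounded. In either case, all limit qualities are at most some $\bar w$ that depends only on $a$ and $C$. For large $j$, every equilibrium therefore has
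\[
W_0/W>\frac{\ln v}{2\bar w}.
\]
Take $v=\mu/C$ if $\mu$ is finite, and let $v\to\infty$ otherwise.
\end{proof}

\section{Proofs for Section~\ref{sec:extension}}\label{app:extension}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Take $c=1$. At price $p$, consumers reject quality $w$ at any fee above $w-u(p)$ and accept it at any lower fee. In equilibrium, the intermediary therefore serves everyone at quality $w^*(p/C)$ and earns $C\big(u(p/C)-u(p)\big)>0$. Writing $t=p/C$, the supplier maximizes $(t-1/C)\,q(t)$ over $t\in[1/C,\mu/C]$.

Suppose that it chooses $t>p_0$. Then $p_0$ is also feasible in this problem, and $t$ is feasible in the benchmark. Hence
\[
(t-1/C)\,q(t)=\pi^D(t)+(1-1/C)\,q(t)<\pi_0+(1-1/C)\,q(p_0)=(p_0-1/C)\,q(p_0),
\]
a contradiction. So $t\le p_0$ and $w=w^*(t)\ge w_0$. The proof of Lemma~\ref{lem:quality} uses only that the intermediary and the consumers are willing to trade, so $W\ge W_0$.
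\end{proof}

\end{document}
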